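\documentclass[10pt,journal,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\mse}{\mathsf{mse}}
\newcommand{\mseg}{\mse_{\mathsf{g}}}
\newcommand{\mseopt}{\mse_{\star}}
\newcommand{\mseTH}{\mse_{\mathsf{TH}}}
\newcommand{\mseid}{\mse_{0}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\Edges}{\mathcal{E}}
\newcommand{\bv}{\mathbf{e}}

\begin{document}

\title{Undecidability of Matrix Design for\\ Compressive Sensing of Block Sparse Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
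\maketitle

\begin{abstract}
The \emph{minimum mean square error} (MMSE) of compressive sensing is studied for \emph{block sparse} signals with long blocks, when the sensing matrix may be designed freely under a power constraint. If a fixed number of blocks is active and each block is equally likely to be so, the optimum lies between two closed-form values. One is the \emph{Tse-Hanly formula}, attained by a Gaussian matrix. The other is the error of an ideal sensor that is told the active blocks. We prove that it is \emph{undecidable} whether the optimum equals the ideal value or lies within $\epsilon$ of the Tse-Hanly formula. This holds for every rational load, every noise level and every small $\epsilon$. In particular, no algorithm approximates the optimum within any constant factor, and the block length needed to beat a Gaussian matrix has no computable bound. We also construct one fixed source, with at most four active blocks, whose optimum MMSE is not a computable function of the noise variance. The proofs are reductions from quantum three-coloring, whose undecidability rests on $\mathrm{MIP}^*=\mathrm{RE}$.
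\end{abstract}

\section{Introduction}

In \emph{compressive sensing} (CS) \cite{CRT,Donoho}, a structured vector $x\in\R^N$ is estimated from a small number of noisy linear measurements
\begin{equation}
y=Ax+w\in\R^M,
\end{equation}
where $w$ is white Gaussian noise of variance $\sigma^2>0$, independent of $x$. The engineer chooses the estimator and the matrix $A$. When the statistics of $x$ are known, the best estimator is the posterior mean. This paper is about the best matrix.

We use the \emph{block sparse} model of Vehkaper\"a, Chatterjee and Skoglund \cite{VCS}. The signal has a fixed number of blocks, a random set of them is active, and the block length tends to infinity. For a matrix with independent identically distributed (IID) Gaussian entries, they found by the replica method that the \emph{minimum mean square error} (MMSE) equals that of a \emph{genie-aided} estimator which knows the active blocks. It is then given by the \emph{Tse-Hanly formula} \cite{TH}. This answer ignores which blocks tend to be active together, whereas a designed matrix can exploit that information. It is natural to ask what replaces the formula when the matrix is optimized.

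The error of the best power-constrained matrix was studied as a fundamental limit of CS by Wu and Verd\'u \cite{WV}, who considered IID sources and noted that no general formula was known. Exact formulas have since been proved for random ensembles \cite{RP,LFSW}. Work on design has given numerical procedures, relaxations and low-noise expansions \cite{ZRE,RCCR,SD}, as well as conjectures on optimal frames \cite{HGMZ}.

Our main result is that, for block sparse sources, the design problem has \emph{no computable solution, even approximately}. Theorem~\ref{thm:main} shows that no algorithm can tell two kinds of sources apart. For the first kind, one fixed matrix is as good as a matrix chosen after the active blocks are revealed. For the second, no matrix improves on the Tse-Hanly formula by more than $\epsilon$. This gap is the widest possible, since the optimum always lies between these two values. Theorem~\ref{thm:single} shows that the difficulty remains when the source is fixed: there is a single source whose curve of optimum MMSE against noise variance is not computable.

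Known hardness results for sensing matrices concern the NP-hardness of certifying a given matrix \cite{BDMS}. Undecidability has appeared elsewhere in information theory \cite{EPG,Li}, but to our knowledge not for this problem. Our starting point is $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY}, in the form for graph coloring due to Harris \cite{Harris}; see also \cite{CM}. The link between quantum colorings and orthogonal subspaces is from \cite{MR}. The statement that a random solution cannot be beaten is modeled on H\aa stad \cite{Hastad}, and our construction resembles the partition systems of Feige \cite{Feige}. The step that connects these ideas to the MMSE is Lemma~\ref{lem:converse}, a Tse-Hanly \emph{lower bound} for matrices that need not be Gaussian, isotropic or large. Other borrowed tools are credited where they are used.

\subsection{Notation}

The Frobenius norm is $\|\cdot\|$, and $\preceq$ is the positive semidefinite (PSD) order. Projections are orthogonal. We put
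\[
\varphi(\lambda)=\frac{\sigma^2}{\sigma^2+\lambda}
\]
and apply it to PSD matrices through their eigenvalues. For sequences of $d\times d$ matrices that are bounded in operator norm, with $d$ allowed to vary, $X\approx Y$ means $\|X-Y\|^2/d\to0$. This relation is preserved by sums, products and Kronecker products. For PSD matrices it implies $[\tr\varphi(X)-\tr\varphi(Y)]/d\to0$, by the Hoffman-Wielandt inequality. Graphs are finite, simple and have at least one edge.

\section{System Model}

\subsection{Block Sparsity}

Let $x$ consist of $R$ blocks of length $Q$, so that $N=RQ$. A nonempty \emph{pattern} $S\subseteq\{1,\dots,R\}$ is drawn with probability $\omega_S$. Given $S$, the entries of the blocks in $S$ are IID standard Gaussian and all other entries vanish. This is the strictly sparse case of the Gaussian mixture in \cite{VCS}. By a \emph{source} we mean the finite list $(R,\{\omega_S\})$, which does not depend on $Q$. The $\omega_S$ are always rational.

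\begin{defn}
A source is \emph{$K$ block sparse} if $|S|\le K$ almost surely. It is \emph{balanced} if, in addition, $|S|=K$ almost surely and every block is active with probability $K/R$.
\end{defn}

The number of measurements is $M=mQ$ for a fixed integer $m\ge1$. The \emph{load} of a balanced source is $\alpha=K/m$. A matrix $A\in\R^{M\times N}$ is \emph{admissible} if $\|A\|^2\le N$, which is the mean power of the Gaussian ensemble in \cite{VCS}. We write $A_r$ for the columns of block $r$ and $A_S$ for those of all blocks in $S$.

\subsection{Posterior Mean Estimation}

Errors are normalized per active component. The MMSE and the genie-aided MMSE of a matrix are
\begin{equation}
\mse(A)=\frac{\E\|x-\E[x\mid y]\|^2}{Q\,\E|S|},\qquad
\mseg(A)=\frac{\E\|x-\E[x\mid y,S]\|^2}{Q\,\E|S|}=\frac{\E\tr\varphi(A_S^\trans A_S)}{Q\,\E|S|}.
\end{equation}
They can differ for a particular matrix. After optimization, however, the genie equivalence of \cite{VCS} holds again.

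\begin{prop}\label{prop:genie}
For every source, with minima taken over admissible matrices,
\begin{equation}
\mseopt\triangleq\lim_{Q\to\infty}\min_A\mse(A)=\inf_{Q\ge1}\min_A\mseg(A).
\end{equation}
\end{prop}

\begin{proof}
Clearly $\mse\ge\mseg$. Conversely, fix an admissible $A_0$ with block length $Q_0$. For large $Q$ put $L=\lfloor\sqrt Q\rfloor$ and $k=\lfloor(Q-RL)/Q_0\rfloor$. Measure $kQ_0$ entries of every block by $k$ copies of $A_0$. Measure $L$ further entries of every block directly, each by its own row with unit gain. This uses at most $mQ$ rows and power at most $RQ$.

The direct measurements of a block are IID Gaussian with variance $1+\sigma^2$ if the block is active, and $\sigma^2$ otherwise. Comparing their mean square with $\sigma^2+1/2$ gives an estimate $\hat S$ with $\Pr(\hat S\ne S)\to0$. Apply the genie-aided linear estimator for $\hat S$ to each copy, and estimate the other $O(\sqrt Q)$ entries by zero. Given $S$, the copies are independent of $\hat S$. The expected squared error of one copy, for any value of $\hat S$, is bounded independently of $Q$. Hence the normalized error tends to $\mseg(A_0)$.
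\end{proof}

The two benchmarks for $\mseopt$ are
\begin{equation}\label{eq:bench}
\mseid=1-\frac1{\sigma^2+\max(1,\alpha)},\qquad
\mseTH=\frac{\xi^2}{1+\xi^2},\quad\text{where }\ \xi^2=\sigma^2+\frac{\alpha\xi^2}{1+\xi^2},\quad \xi^2>0.
\end{equation}
The first is the error of an ideal sensor that knows $S$ and spends power $KQ$ on the active columns. For $\alpha\le1$ it is free of interference. The second is the Tse-Hanly formula, and $\mseid<\mseTH$.

\begin{prop}\label{prop:range}
Every balanced source satisfies $\mseid\le\mseopt\le\mseTH$.
\end{prop}

\begin{proof}
We have $\tr\varphi(A_S^\trans A_S)=KQ-\sum_j\lambda_j/(\sigma^2+\lambda_j)$, where the sum is over the $\min(K,m)Q$ squared singular values of $A_S$. Also $\E\sum_j\lambda_j=(K/R)\|A\|^2\le KQ$. Jensen's inequality gives the lower bound. If $A$ has IID Gaussian entries of variance $1/M$, then $\E\,\mseg(A)\to\mseTH$ as $Q\to\infty$ \cite{TH}. Rescaling to $\|A\|^2=N$ changes $A$ by a factor that tends to one in probability, which does not affect the limit. Proposition~\ref{prop:genie} gives the upper bound.
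\end{proof}

We show that $\mseopt$ cannot be located inside this interval. Section~\ref{sec:coloring} builds a source from a graph, and Section~\ref{sec:performance} shows that its optimum MMSE is at one end of the interval or near the other.

\section{Main Results}

\subsection{Equivalent Coloring Problem}\label{sec:coloring}

Let $G$ be a graph with edge set $\Edges$. A \emph{quantum three-coloring} assigns to each vertex $u$ complex $d\times d$ projections $P_u^1,P_u^2,P_u^3$ with sum $I$. Define
\begin{equation}
\err(G)=\inf\ \frac1{|\Edges|}\sum_{\{u,v\}\in\Edges}\ \sum_{c=1}^3\frac1d\tr(P_u^cP_v^c),
\end{equation}
where the infimum is over all $d$ and all colorings. The noncommutative Max-3-Cut of $G$ is $|\Edges|(1-\err(G))$. The following is the only undecidability result that we import.

\begin{fact}[{\cite[Theorem 6.4]{Harris}, based on \cite{JNVWY}}]\label{fact}
There is a rational $\gamma>0$ such that no algorithm decides whether $\err(G)=0$ or $\err(G)>\gamma$, given that one of the two holds.
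\end{fact}

For an edge $e=\{u,v\}$, let $\mathcal I_e$ be the set of the six maps $i:e\to\{1,2,3\}$ with $i(u)\ne i(v)$. Introduce a dummy symbol $*$ and set $i(*)=0$. Draw $e$ uniformly from $\Edges$. Then let $z=*$ with probability $1/2$, and let $z$ be a uniform endpoint of $e$ otherwise.

We use $n$ independent copies of this pair. From now on $e=(e_1,\dots,e_n)$, $z=(z_1,\dots,z_n)$ and $\mathcal I_e=\prod_k\mathcal I_{e_k}$. For $i\in\mathcal I_e$, the tuple $i(z)=(i_1(z_1),\dots,i_n(z_n))$ ranges over a set $\mathcal C_z$ that depends only on $z$. It takes each value exactly $6^n/|\mathcal C_z|$ times.

\begin{defn}\label{def:source}
Let $\alpha=a/b$, where $a,b$ are positive integers, and let $n,J\ge1$. The source $\mathcal S(G,n,J)$ has a \emph{group} of $a$ blocks for each pair $(e,i)$ with $e\in\Edges^n$ and $i\in\mathcal I_e$. Its pattern is drawn as follows.
\begin{enumerate}
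\item Draw $z$, and then draw $e^1,\dots,e^J$ independently from the law of $e$ given $z$.
\item For each $c\in\mathcal C_z$, draw $j(c)\in\{1,\dots,J\}$ uniformly and independently.
\item For each $c\in\mathcal C_z$, activate the groups $(e^{j(c)},i)$ with $i(z)=c$.
\end{enumerate}
We set $m=b\,6^n$.
\end{defn}

Exactly $6^n$ groups are active. Given $z$, the group $(e,i)$ is active with probability $\Pr(e\mid z)$, so its overall probability is $|\Edges|^{-n}$. The source is therefore balanced, with $K=a\,6^n$, $R=K|\Edges|^n$ and load $\alpha$.

Two lemmas, proved in Appendices~\ref{app:rep} and~\ref{app:converse}, handle the graphs that are far from colorable. The first is a form of parallel repetition. It says that, in any design, the Gram matrices of the columns that can be chosen for a given $c$ have a small average.

\begin{lemma}\label{lem:rep}
There is a constant $\theta<1$, depending only on $\gamma$, with the following property. If $\err(G)>\gamma$, then for every $n$ and all real PSD matrices $B_{e,i}$ of a common size,
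\begin{equation}\label{eq:rep}
\E\sum_{c\in\mathcal C_z}\Big\|\,\E\Big[\sum_{i:\,i(z)=c}B_{e,i}\;\Big|\;z\Big]\Big\|^2
\le\theta^n\,\E\Big\|\sum_{i\in\mathcal I_e}B_{e,i}\Big\|^2 .
\end{equation}
\end{lemma}

The second says that independent groups of columns with small averages interfere essentially as much as Gaussian columns do.

\begin{lemma}\label{lem:converse}
Let $Z$ be a random variable and $H=[H_1\,\cdots\,H_L]$ a random real $M\times\nu$ matrix with $\nu=\alpha M$, both taking finitely many values. Suppose that $Z$ determines $L$ and the widths of the $H_l$, and that the $H_l$ are independent given $Z$. Put $\Phi_l=\E[H_lH_l^\trans\mid Z]$. If
\[
\E\|H\|^2\le\nu\qquad\text{and}\qquad\E\sum_l\|\Phi_l\|^2\le\eta^2\nu
\]
for some $0<\eta\le1$, then
\begin{equation}
\frac1\nu\,\E\tr\varphi(H^\trans H)\ge\mseTH-\kappa\eta,\qquad \kappa=\frac{\sigma^2+2}{\sigma^2(\sigma^2+\alpha)}.
\end{equation}
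\end{lemma}

\subsection{Performance of the Optimum Sensing Matrix}\label{sec:performance}

\begin{thm}\label{thm:main}
Fix a rational load $\alpha>0$, a noise variance $\sigma^2>0$ and $0<\epsilon<\mseTH-\mseid$. There are integers $K,m$ with $K/m=\alpha$ such that no algorithm, given a balanced $K$ block sparse source, decides whether
\begin{equation}\label{eq:cases}
\mseopt=\mseid\qquad\text{or}\qquad\mseopt\ge\mseTH-\epsilon,
\end{equation}
even when one of the two is known to hold.
\end{thm}

\begin{proof}
Choose first $J$ and then $n$ so large that $\eta=(J^{-1/2}+\theta^nJ^2)^{1/2}$ satisfies $\eta\le1$ and
\begin{equation}\label{eq:choice}
2J^{-1/2}+\kappa\eta\le\epsilon .
\end{equation}
These choices, and hence $K$ and $m$, do not depend on $G$. The source $\mathcal S(G,n,J)$ is computable from $G$. By Fact~\ref{fact}, it suffices to show that $\err(G)=0$ implies the first case of \eqref{eq:cases} and $\err(G)>\gamma$ implies the second. Let $A_{e,i}$ denote the $aQ$ columns of the group $(e,i)$.

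\emph{Case $\err(G)=0$.} Take a sequence of colorings whose error tends to zero. Make them real by identifying $\mathbb C$ with $\R^2$, and take the direct sum over the six permutations of the colors. The dimension $d$ is now divisible by $6$. For every edge $\{u,v\}$ we have $P_u^cP_v^c\approx0$, and $\tr(P_u^cP_v^{c'})/d\to1/6$ for $c\ne c'$.

The projections at $u$ and $v$ commute asymptotically, as observed in \cite{Ji}. Indeed, let $c\ne c''$. Then $P_u^cP_v^{c'}P_u^{c''}\approx0$ for $c'\in\{c,c''\}$. The same holds for the third value of $c'$, because the sum over $c'$ is zero. It follows that $P_u^{c}P_v^{c'}\approx P_u^cP_v^{c'}P_u^c$, and that this symmetric matrix is asymptotically idempotent. For $c\ne c'$ it is therefore $\approx$ the projection onto its top $d/6$ eigenvectors.

Kronecker products of these projections give a projection $P_{e,i}$ for every group. It has rank $Q=(d/6)^n$ and acts in dimension $6^nQ$. With $P_*^0=I$,
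\[
\sum_{i:\,i(z)=c}P_{e,i}\approx P_{z_1}^{c_1}\otimes\cdots\otimes P_{z_n}^{c_n}.
\]
The right side does not depend on $e$, and its sum over $c\in\mathcal C_z$ is $I$. So in every pattern the $P_{e,i}$ of the active groups have sum $\approx I$.

Write $P_{e,i}=V_{e,i}V_{e,i}^\trans$, where $V_{e,i}$ has $Q$ orthonormal columns. Let $W\in\R^{b\times a}$ have all its $\min(a,b)$ squared singular values equal to $\max(1,\alpha)$, so that $\|W\|^2=a$. Then $A_{e,i}=V_{e,i}\otimes W$ defines an admissible matrix, and $A_SA_S^\trans\approx I\otimes WW^\trans$ for every pattern. Hence $\mseg(A)\to\mseid$, and Propositions~\ref{prop:genie} and~\ref{prop:range} give $\mseopt=\mseid$.

\emph{Case $\err(G)>\gamma$.} Let $A$ be any admissible matrix, of any block length, and put $\nu=KQ$. The matrices $T_e=\sum_iA_{e,i}A_{e,i}^\trans$ satisfy
\[
\E\tr T_e=\E\|A_S\|^2=\|A\|^2/|\Edges|^n\le\nu .
\]
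We remove large singular values in two steps. First, let $\Pi_e$ be the spectral projection of $T_e$ on $[0,J^2]$. Put $A'_{e,i}=\Pi_eA_{e,i}$ and $B_{e,i}=A'_{e,i}(A'_{e,i})^\trans$. Then
\begin{equation}\label{eq:trunc}
\E\Big\|\sum_iB_{e,i}\Big\|^2\le J^2\nu,\qquad
\E\rank(A_S-A'_S)\le\sum_{j=1}^J\E\rank(I-\Pi_{e^j})\le\frac\nu J .
\end{equation}
Second, place the matrices $A'_{e^j,i}$ with $i(z)=c$ side by side, and set to zero every singular value whose square exceeds $\sqrt J$. Call the result $H_{j,c}$. Let $H$ consist of the submatrices $H_{j(c),c}$, $c\in\mathcal C_z$. With the columns ordered alike, $\rank(A'_S-H)\le\|A_S\|^2/\sqrt J$.

A perturbation of rank $\rho$ changes the number of singular values above any level by at most $\rho$. As $\varphi$ is monotone with values in $[0,1]$, we get
\begin{equation}\label{eq:rank}
\mseg(A)\ge\frac1\nu\,\E\tr\varphi(H^\trans H)-2J^{-1/2}.
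\end{equation}

Given $Z=(z,e^1,\dots,e^J)$, the submatrices of $H$ are independent, and $\E\|H\|^2\le\nu$. In the notation of Lemma~\ref{lem:converse}, $\Phi_c=J^{-1}\sum_jX_{j,c}$ with $X_{j,c}=H_{j,c}H_{j,c}^\trans$. By construction,
\[
X_{j,c}\preceq\sqrt J\,I\qquad\text{and}\qquad X_{j,c}\preceq\sum_{i:\,i(z)=c}B_{e^j,i}.
\]
Expand $\|\Phi_c\|^2$ as a double sum over $j$ and $j'$. The terms with $j=j'$ contribute at most $J^{-1}\sqrt J\,\E\tr T_e$ to $\E\sum_c\|\Phi_c\|^2$. For $j\ne j'$, the tuples $e^j$ and $e^{j'}$ are independent given $z$, so these terms contribute at most the left side of \eqref{eq:rep}. By Lemma~\ref{lem:rep} and \eqref{eq:trunc},
\[
\E\sum_c\|\Phi_c\|^2\le(J^{-1/2}+\theta^nJ^2)\,\nu=\eta^2\nu .
\]
Lemma~\ref{lem:converse}, \eqref{eq:rank} and \eqref{eq:choice} now give $\mseg(A)\ge\mseTH-\epsilon$. Proposition~\ref{prop:genie} completes the proof.
\end{proof}

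\begin{remark}
All sources in Theorem~\ref{thm:main} have the same $K$ and $m$, so the formula of \cite{VCS} gives them all the same error per active component. They differ only in the number of blocks and in which blocks are active together.
\end{remark}

\begin{cor}\label{cor}
Fix rational $\alpha,\sigma^2,\epsilon>0$. There are $K,m$ with $K/m=\alpha$ for which the following hold among balanced $K$ block sparse sources.
\begin{enumerate}
\item For every computable $f:\mathbb N\to\mathbb N$ there is a source with $\mseopt=\mseid$ for which every admissible matrix with $Q\le f(R)$ has $\mse(A)\ge\mseTH-\epsilon$.
\item Every computable lower bound on $\mseopt$ is at most $\mseid+\epsilon$ for some source with $\mseopt\ge\mseTH-\epsilon$.
\end{enumerate}
Moreover, no algorithm approximates $\mseopt$ within a constant factor for all sources, all $m$ and all rational $\sigma^2$.
\end{cor}

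\begin{proof}
We may assume that $\epsilon$ is small. Apply Theorem~\ref{thm:main} with $\epsilon/2$. The minimum of $\mseg(A)$ over admissible matrices with $Q\le f(R)$ can be computed to any precision. If 1) failed, this minimum would be below $\mseTH-\epsilon$ in the first case of the theorem and at least $\mseTH-\epsilon/2$ in the second. If 2) failed, the bound would be at most $\mseid$ in the first case and above $\mseid+\epsilon$ in the second. Either would decide between the cases.

Finally, let $\alpha=1$ and $\sigma\le1$. Then \eqref{eq:bench} gives $\xi^4=\sigma^2(1+\xi^2)$, so $\mseTH/\mseid\ge1/(2\sigma)$. This ratio is unbounded as $\sigma\to0$.
\end{proof}

In Theorem~\ref{thm:main} the number of blocks grows with the graph. One might therefore still hope for a separate formula for each source. This fails too.

\begin{thm}\label{thm:single}
There is one fixed $4$ block sparse source with the following property for $m=3$. No algorithm, given rational numbers $\sigma^2\in[10^{-3},10^{-1}]$ and $\delta>0$, computes $\mseopt$ within $\delta$.
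\end{thm}

The proof is in Appendix~\ref{app:single}. The noise variance fixes the optimum power allocation, and the powers fix an angle between two blocks of columns. The decimal digits of a number determined by this angle describe a graph. The remaining blocks can be arranged without loss exactly when that graph has $\err(G)=0$.

\section{Conclusions}

The design of sensing matrices for block sparse signals was studied in the limit of long blocks. Knowledge of the active blocks remains worthless to the estimator after the matrix is optimized. The optimum error itself, however, is uncomputable, even for one fixed source. In the worst case over balanced sources, the Tse-Hanly formula is the best computable upper bound and the error of the ideal sensor is the best computable lower bound, up to a term that can be made arbitrarily small by the choice of $K$. The hard sources are specially constructed. The results do not exclude formulas for particular families, such as exchangeable patterns or IID sources.

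\appendices

\section{Proof of Lemma~\ref{lem:rep}}\label{app:rep}

The tensorization and the dummy symbol follow Dinur and Steurer \cite{DS}; see \cite{DSV} for entangled games. The random spectral threshold is due to Connes \cite{Connes}, and was used for a similar purpose in \cite{Vidick}. Below, $(u,v)$ is a uniformly random oriented edge and $O(\cdot)$ hides absolute constants.

\begin{lemma}\label{lem:round}
Let $\Pi\ne0$ and $P_u^c$ be real or complex projections of a common size, and put
\[
\Delta_u^2=\Big\|\sum_cP_u^c-\Pi\Big\|^2+\sum_{c\ne c'}\|P_u^cP_u^{c'}\|^2 .
\]
Then $\err(G)\tr\Pi=O\big(\E[\Delta_u^2+\sum_c\|P_u^cP_v^c\|^2]\big)$.
\end{lemma}

\begin{proof}
For projections $P$ and $\Pi'$, let $\tilde P\preceq\Pi'$ be the spectral projection of $\Pi'P\Pi'$ on $(1/2,1]$. If $\lambda$ runs over the eigenvalues of $P\Pi'P$ on the range of $P$, then
\[
\|\tilde P-P\|^2=\sum_{\lambda>1/2}2(1-\lambda)+\sum_{\lambda\le1/2}1\le2\|(I-\Pi')P\|^2 .
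\]
Apply this to $(P_u^1,\Pi)$ and then to $(P_u^2,\Pi-\tilde P_u^1)$, and put $\tilde P_u^3=\Pi-\tilde P_u^1-\tilde P_u^2$. Since $\|(I-\Pi)P_u^c\|\le3\Delta_u$, we obtain $\|\tilde P_u^c-P_u^c\|=O(\Delta_u)$ for $c=1,2,3$ in turn. The $\tilde P_u^c$ form a coloring on the range of $\Pi$, and
\[
\tr(\tilde P_u^c\tilde P_v^c)^{1/2}=\|\tilde P_u^c\tilde P_v^c\|\le\|P_u^cP_v^c\|+O(\Delta_u+\Delta_v).\qedhere
\]
\end{proof}

For a real PSD matrix $X$, let $X(t)$ be its spectral projection on $(\sqrt t,\infty)$. With all integrals over $t>0$, we have $\int\tr X(t)\,dt=\|X\|^2$, and for PSD matrices $X,Y$,
\begin{align}
\int\tr X(t)Y(t)\,dt&\le\tr XY,\label{eq:c1}\\
\int\|X(t)-Y(t)\|^2\,dt&\le\|X-Y\|\,\|X+Y\|,\label{eq:c2}\\
\int\tr X(t)(I-Y(t))\,dt&\le2\|X\|\,[\tr X(Y-X)]^{1/2}\qquad\text{if }X\preceq Y.\label{eq:c3}
\end{align}
To see this, let $(\lambda_j,x_j)$ and $(\mu_k,y_k)$ be the eigenpairs of $X$ and $Y$, and put $w_{jk}=(x_j^\trans y_k)^2$. The three left sides are the sums, with weights $w_{jk}$, of $\min(\lambda_j,\mu_k)^2$, $|\lambda_j^2-\mu_k^2|$ and $(\lambda_j^2-\mu_k^2)_+$. This gives \eqref{eq:c1} directly and \eqref{eq:c2} by Cauchy-Schwarz. For \eqref{eq:c3} we may assume by continuity that $Y$ is invertible. From $\lambda_jx_jx_j^\trans\preceq Y$ we get $\sum_kw_{jk}\lambda_j/\mu_k\le1$. Therefore
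\[
\sum_{j,k}w_{jk}(\lambda_j-\mu_k)_+^2\le\sum_{j,k}w_{jk}\frac{\lambda_j}{\mu_k}(\lambda_j-\mu_k)^2\le\sum_{j,k}w_{jk}(\lambda_j\mu_k-\lambda_j^2)=\tr X(Y-X).
\]
Now use $(\lambda^2-\mu^2)_+\le2\lambda(\lambda-\mu)_+$ and Cauchy-Schwarz.

\emph{The case $n=1$.} For $e=\{u,v\}$ define
\[
T_e=\sum_iB_{e,i},\quad B_{e,u}^c=\sum_{i:\,i(u)=c}B_{e,i},\quad F_u^c=\E[B_{e,u}^c\mid u],\quad F_u=\sum_cF_u^c=\E[T_e\mid u],\quad T=\E\,T_e .
\]
By homogeneity, assume $\E\|T_e\|^2=1$. The left side of \eqref{eq:rep} is the mean of the two numbers $\|T\|^2$ and $\E\sum_c\|F_u^c\|^2$. Inner products of PSD matrices are nonnegative, so
\[
\|T\|^2\le\E\|F_u\|^2\le1,\qquad \E\sum_c\|F_u^c\|^2\le\E\sum_c\|B_{e,u}^c\|^2\le1 .
\]
Suppose that the left side of \eqref{eq:rep} is at least $1-\zeta$, with $0<\zeta\le1/4$. Then both numbers are at least $1-2\zeta$. Hence each of the four quantities
\begin{equation}\label{eq:four}
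\E\|F_u-T\|^2,\quad \E\sum_{c\ne c'}\tr F_u^cF_u^{c'},\quad \E\sum_c\|B_{e,u}^c-F_u^c\|^2,\quad \E\sum_{c\ne c'}\tr B_{e,u}^cB_{e,u}^{c'}
\end{equation}
is at most $2\zeta$. Since $i(u)\ne i(v)$, we have $B_{e,v}^c\preceq\sum_{c'\ne c}B_{e,u}^{c'}$. The last two bounds and Cauchy-Schwarz then give
\begin{equation}\label{eq:edge}
\E\sum_c\tr F_u^cF_v^c\le2\zeta+2\sqrt{2\zeta}.
\end{equation}

We apply Lemma~\ref{lem:round} to $P_u^c=F_u^c(t)$ and $\Pi=T(t)$. Expanding the square,
\[
\Big\|\sum_cP_u^c-F_u(t)\Big\|^2=\Big[\tr F_u(t)-\sum_c\tr P_u^c\Big]+\sum_{c\ne c'}\tr P_u^cP_u^{c'}+2\sum_c\tr P_u^c(I-F_u(t)).
\]
Integrate over $t$ and average over $u$. The bracket gives the second quantity in \eqref{eq:four}. By \eqref{eq:c1}, the middle term gives at most $2\zeta$. By \eqref{eq:c3} and Cauchy-Schwarz, the last term gives at most $4\sqrt{2\zeta}$. Also, \eqref{eq:c2} yields $\E\int\|F_u(t)-T(t)\|^2dt\le2\sqrt{2\zeta}$. Together with \eqref{eq:c1} and \eqref{eq:edge}, this shows that
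\[
\int\E\Big[\Delta_u^2+\sum_c\|P_u^cP_v^c\|^2\Big]dt=O(\sqrt\zeta),\qquad\text{while}\qquad\int\tr T(t)\,dt=\|T\|^2\ge\frac12 .
\]
So for some $t$ with $T(t)\ne0$, the first integrand is $O(\sqrt\zeta)\tr T(t)$. Lemma~\ref{lem:round} gives $\err(G)\le C\sqrt\zeta$ for an absolute constant $C$. Thus \eqref{eq:rep} holds for $n=1$ with $\theta=1-\min(1/4,\gamma^2/C^2)$.

\emph{General $n$.} In a single coordinate, let $\mathcal G$ send a function $B$ of $(e,i)$ to the function $\E[\sum_{i(z)=c}B_{e,i}\mid z]$ of $(z,c)$. Let $\mathcal T$ send it to the function $\sum_iB_{e,i}$ of $e$. Both maps preserve PSD values, and maps acting on different coordinates commute. Define the squared norm of a function by averaging over the arguments $e,z$ and summing over the arguments $c$. Apply the case $n=1$ in coordinate $k$, with all other arguments frozen, to get
\[
\|(\mathcal G^{\otimes k}\otimes\mathcal T^{\otimes(n-k)})B\|^2\le\theta\,\|(\mathcal G^{\otimes(k-1)}\otimes\mathcal T^{\otimes(n-k+1)})B\|^2 .
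\]
Chaining these inequalities for $k=n,\dots,1$ proves \eqref{eq:rep}.\hfill$\square$

\section{Proof of Lemma~\ref{lem:converse}}\label{app:converse}

Let $D=\nu^{-1}\E\tr\varphi(H^\trans H)>0$. We may assume $D<1$. As in \cite{TH}, we remove one group of columns at a time. Put
\[
C=\varphi(HH^\trans),\qquad C_l=\varphi(HH^\trans-H_lH_l^\trans),\qquad\Sigma_l=(I+\sigma^{-2}H_l^\trans C_lH_l)^{-1}.
\]
Then $0\preceq C_l\preceq I$, and $C_l$ is independent of $H_l$ given $Z$. The matrix inversion lemma gives
\begin{equation}\label{eq:wood}
CH_l=C_lH_l\Sigma_l,\qquad C_l-C=\sigma^{-2}C_lH_l\Sigma_lH_l^\trans C_l\preceq\sigma^{-2}C_lH_lH_l^\trans C_l .
\end{equation}
It also shows that $\Sigma_l$ is the $l$th diagonal block of $\varphi(H^\trans H)=I-\sigma^{-2}H^\trans CH$. Hence $\E\sum_l\tr\Sigma_l=\nu D$ and $\E\tr(I-C)=\nu(1-D)$.

Let $\bar C=\E[C\mid Z]$. We cannot assume that $\bar C$ is close to a multiple of $I$, and we compensate with the weight $X=(\bar C+\eta I)^{-1/2}$. The function $\lambda\mapsto(1-\lambda)/\sqrt{\lambda+\eta}$ is convex on $[0,1]$, so
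\begin{equation}\label{eq:lower}
\E\tr X(I-C)=\E\tr X(I-\bar C)\ge\frac{\nu(1-D)}{\sqrt{1-\alpha(1-D)+\eta}} .
\end{equation}
On the other hand, $\sigma^2(I-C)=CHH^\trans=\sum_lC_lH_l\Sigma_lH_l^\trans$. By Cauchy-Schwarz,
\begin{equation}\label{eq:CS}
\sigma^4\big[\E\tr X(I-C)\big]^2\le\Big(\E\sum_l\|C_l^{1/2}XH_l\|^2\Big)\Big(\E\sum_l\|C_l^{1/2}H_l\Sigma_l\|^2\Big).
\end{equation}
The second factor equals $\sigma^2\,\E\sum_l\tr(\Sigma_l-\Sigma_l^2)$, which is at most $\sigma^2\nu D(1-D)$ by Jensen's inequality. By conditional independence, the first factor equals $\E\sum_l\tr(C_lX\Phi_lX)$. Using \eqref{eq:wood} and conditional independence once more, it is at most
\[
\E\sum_l\tr(X\bar CX\Phi_l)+\sigma^{-2}\,\E\sum_l\tr(C_l\Phi_lC_l\,X\Phi_lX)
\le\E\|H\|^2+\frac{\E\sum_l\|\Phi_l\|^2}{\sigma^2\eta}\le\nu\Big(1+\frac\eta{\sigma^2}\Big).
\]
Here we used $X\bar CX\preceq I$ and $X^2\preceq\eta^{-1}I$. Combining \eqref{eq:lower} and \eqref{eq:CS},
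\[
\sigma^2\frac{1-D}D\le\Big(1+\frac\eta{\sigma^2}\Big)\big(1-\alpha(1-D)+\eta\big).
\]
The last factor is at most $2$. So the function $g(D)=\sigma^2(1-D)/D+\alpha(1-D)$ satisfies $g(D)\le1+\eta+2\eta/\sigma^2$. By \eqref{eq:bench}, $g(\mseTH)=1$. Since $g'\le-(\sigma^2+\alpha)$ on $(0,1]$, the lemma follows.\hfill$\square$

\section{Proof of Theorem~\ref{thm:single}}\label{app:single}

We pass from graphs to one system of equations with a parameter, then to orthogonality relations, and finally to a source. Storing an instance in the digits of a parameter is an idea from \cite{CPW}. The second step is a von Staudt construction, a device used for undecidability in \cite{KY}. For quantum correlations of a fixed size, exact membership is known to be undecidable \cite{FMS}. That does not rule out approximation, which is the issue here.

An \emph{ultraproduct} means a tracial ultraproduct $(\mathcal M,\tau)$ of complex matrix algebras along a free ultrafilter. Relations $\approx$ become equalities there. We use the following standard facts \cite{AP}. The algebra $\mathcal M$ is a finite factor. Thus projections of equal trace are equivalent, isometries are unitary, and $\tau(P\vee P')+\tau(P\wedge P')=\tau(P)+\tau(P')$. Every projection is represented by a sequence of projections, and every corner $P\mathcal MP$ with $P\ne0$ is again an ultraproduct.

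\subsection{Equations with One Parameter}

\begin{lemma}\label{lem:system}
There are a finite system $\mathcal P(t)$ of polynomial equations with integer coefficients, in noncommuting variables, their adjoints and a scalar $t$, and a computable map from graphs $G$ to rationals $t_G\in(0,1)$, such that:
\begin{enumerate}
\item If $\err(G)=0$, then some sequence of tuples of complex matrix contractions satisfies $\mathcal P(t_G)$ with $\approx$ in place of equality.
\item If $\mathcal P(t_G)$ has a solution in an ultraproduct, then $\err(G)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The \emph{data} variables are $U,F,C_1,C_2,C_3$. The others are $T,\Theta,D_0,\dots,D_8,W,X$. Define the \emph{letters}
\[
(x_0,\dots,x_7)=(1,\ U,\ U^*,\ F,\ 1-F,\ C_1,\ C_2,\ C_3).
\]
The system requires that $U$ and $T$ are unitary, that $F$ is a projection, and that $(C_c)$ and $(D_k)$ are each a family of mutually orthogonal projections with sum $1$. It requires the $D_k$ to commute with $\Theta$, and the data variables to commute with $T$ and $\Theta$. With $D=\sum_kkD_k$, the remaining equations are
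\begin{gather}
\Theta T=T(10\,\Theta-D),\qquad(\Theta-t)(t+T^*XT-X)=0,\label{eq:clock}\\
WTD_k=x_kTWD_k\quad(0\le k\le7),\qquad WTD_8=TD_8,\qquad WD_8=0.\label{eq:word}
\end{gather}

Let $G$ have vertices $0,\dots,h-1$, and put $C_u^c=(U^*)^uC_cU^u$. Consider the words
\begin{equation}\label{eq:words}
FC_u^c(1-F)\ \ (\text{all }u,c),\qquad FC_u^cC_v^c\ \ (\{u,v\}\in\Edges,\ \text{all }c),\qquad\prod_{u=0}^{h-1}(U^*)^u(1-F)U^u .
\end{equation}
Write each word from right to left as a string of the digits $0,\dots,7$, followed by the stop digit $8$. Concatenate these strings, and prefix as many zeros as there are digits. The result has some length $2L$. Let $t_G=0.d_0d_1d_2\ldots$ be the decimal number that repeats it periodically, and put $t_j=0.d_jd_{j+1}\ldots$\,. Then $0<t_G\le10^{-L}\le1/(2L)$.

1) Given a coloring $(P_u^c)$, let the data act on $\mathbb C^h\otimes\mathbb C^d$. Let $U$ be the cyclic shift $u\mapsto u+1$, let $F$ project onto position $0$, and let $C_c$ act as $P_u^c$ at position $u$. The first and third kinds of words in \eqref{eq:words} vanish. The second kind is $\approx0$ along colorings whose error tends to zero.

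Now tensor with a clock $\mathbb C^{2L}$, on which $T$ is the cyclic shift $j\mapsto j+1$. The remaining variables are block diagonal in $j$. At time $j$, let $\Theta=t_j$, let $D_k$ be the indicator of $d_j=k$, and let $W=x_{d_{j-1}}x_{d_{j-2}}\cdots$ be the product of the letters since the last stop digit. An empty product is $1$. Let $X=0$ at time $0$ and $X=(2L-j)t_G$ at time $0<j<2L$. Then $t_G+T^*XT-X$ vanishes except at time $0$, where $\Theta=t_G$. All variables are contractions. All equations hold exactly, except that $WD_8\approx0$.

2) The element $t_G+T^*XT-X$ has trace $t_G\ne0$. By \eqref{eq:clock}, the projection $\Pi$ onto the kernel of $\Theta-t_G$ is therefore nonzero. Iterating $\Theta=(D+T^*\Theta T)/10$ shows that $\Theta$ is self-adjoint with $0\preceq\Theta\preceq8/9$. Hence $\Pi$ commutes with the data, and $0\preceq10\,\Theta-D\preceq8/9$.

Put $Y_j=T^j\Pi$, and suppose that $\Theta Y_j=t_jY_j$, as holds for $j=0$. Then $(10\,\Theta-D)D_kY_j=(10t_j-k)D_kY_j$. The number $10t_j-k$ lies in $[0,8/9]$ only for $k=d_j$. So $D_{d_j}Y_j=Y_j$, and \eqref{eq:clock} gives $\Theta Y_{j+1}=t_{j+1}Y_{j+1}$. By induction, both identities hold for all $j$.

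By \eqref{eq:word}, $d_j=8$ implies $WY_j=0$ and $WY_{j+1}=Y_{j+1}$. If instead $d_j\le7$ and $WY_j=gY_j$ for a word $g$, then $WY_{j+1}=x_{d_j}gY_{j+1}$. Each word $g$ in \eqref{eq:words} is spelled between two consecutive stop digits, apart from letters $x_0=1$. Therefore $gY_j=0$ for some $j$, that is, $g\Pi=0$.

The third word shows that the projection $F\Pi$ is nonzero. The first kind shows that it commutes with every $C_u^c$. So the $F\Pi C_u^c$, $c=1,2,3$, are projections with sum $F\Pi$. By the second kind, those of equal color are orthogonal along each edge. Represent all these projections by sequences of matrix projections. Lemma~\ref{lem:round} then gives $\err(G)=0$.
\end{proof}

\subsection{Orthogonality Relations}

\begin{lemma}\label{lem:staudt}
There is a fixed graph $\Gamma$, on vertices $1,\dots,R$ with $R\ge8$, that has the following property. Let $G$ be a graph and let $0<p<q$ satisfy $9q^2/p^2-37=t_G$. Then $\err(G)=0$ if and only if there is a sequence of families of real $3Q\times3Q$ projections $P_1,\dots,P_R$ of rank $Q$ with
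\begin{equation}\label{eq:rel}
P_rP_s\approx0\ \text{ for each edge }\{r,s\}\text{ of }\Gamma,\qquad\sum_{r=1}^4P_r\approx\frac43I,\qquad q\sum_{r=5}^7P_r+pP_8\approx\Big(q+\frac p3\Big)I .
\end{equation}
\end{lemma}

\begin{proof}
We build $\Gamma$ step by step, and describe at each step the exact solutions of \eqref{eq:rel} by projections of trace $1/3$ in an ultraproduct $\mathcal M$.

\emph{Coordinates.} Suppose that four such projections satisfy $\sum_rp_rP_r=\mu$ with $0<p_r<\mu$. Fix a projection $f$ of trace $1/3$ and put $\mathcal N=f\mathcal Mf$. Choose $V_r$ with $V_r^*V_r=f$ and $V_rV_r^*=P_r$. The row $V=(\sqrt{p_r}\,V_r)_r$ has $VV^*=\mu$. So $I_4\otimes f-V^*V/\mu$ is a projection in $M_4(\mathcal N)$ whose diagonal entries have total trace $\tau(f)$. It therefore equals $ww^*$ for a column $w\in\mathcal N^4$. Its diagonal entries are $(1-p_r/\mu)f$, so $w_r=\sqrt{1-p_r/\mu}\;u_r$ with $u_r$ unitary in $\mathcal N$. After replacing $V_r$ by $V_ru_r$,
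\begin{equation}\label{eq:gram}
V_r^*V_s=-\sqrt{\frac{(\mu-p_r)(\mu-p_s)}{p_rp_s}}\;f\qquad(r\ne s).
\end{equation}
For the vertices $1,\dots,4$ the coefficient is $-1/3$, as for the unit vectors of a regular tetrahedron. The map from these vectors to the $V_r$ thus extends linearly to $\R^3$ and preserves inner products. The images of the standard basis $\bv_1,\bv_2,\bv_3$ identify $\mathcal M$ with $M_3(\mathcal N)$.

For a column $v=(a,b,c)^\trans\in\mathcal N^3$ with $v^*v$ invertible, write $[v]=[a:b:c]$ for its range projection. Every projection of trace $1/3$ is of this form with $v^*v=1$. In these coordinates, $P_1,\dots,P_4$ are $[1:1:1]$, $[1:-1:-1]$, $[-1:1:-1]$ and $[-1:-1:1]$.

\emph{Cross products.} If $P\wedge P'=0$, then $P\times P'=1-P\vee P'$ is the only projection of trace $1/3$ orthogonal to both. A new vertex joined to the vertices of $P$ and $P'$ must carry it. In this way $P_1,\dots,P_4$ yield the six projections $[\bv_i\pm\bv_j]$, and these yield the three $[\bv_i]$.

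\emph{Arithmetic.} For $x\in\mathcal N$ and $\{i,j,k\}=\{1,2,3\}$, let $L_{ij}(x)=[\bv_i+\bv_jx]$. Checking orthogonality gives
\begin{gather*}
L_{ij}(x)\times[\bv_k]=L_{ji}(-x^*),\\
L_{ij}(x)\times L_{jk}(y)=[\bv_ix^*y^*-\bv_jy^*+\bv_k],\qquad[\bv_ix^*y^*-\bv_jy^*+\bv_k]\times[\bv_j]=L_{ik}(-yx),\\
L_{21}(-x^*)\times L_{31}(-y^*)=[1:x:y],\qquad[1:x:y]\times[0:1:-1]=[-(x+y)^*:1:1],\\
[-(x+y)^*:1:1]\times[\bv_3]=L_{12}(x+y).
\end{gather*}
Each meet is zero, because the two columns contain an invertible triangular $2\times2$ submatrix. The second line, with $x=\pm1$ or $y=\pm1$, changes either index and, if desired, the sign. So from vertices carrying $L_{12}(x)$ and $L_{12}(y)$ we obtain $L_{12}$ of $-x$, $x^*$, $yx$ and $x+y$, and hence of any polynomial $g$ with integer coefficients. An edge between $L_{12}(g)$ and $[\bv_2]$ imposes $g=0$.

\emph{Variables.} Join a new vertex to $[\bv_3]$. It carries some $[a:b:0]$ with $a^*a+b^*b=1$. Let $[c:d:0]$ be its complement in the first two coordinates. Successive cross products of $[a:b:0]$ with $[0:1:-1]$, $[\bv_2]$, $[0:1:1]$ and $[\bv_3]$ give
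\[
[c:d:d],\qquad[a:0:b],\qquad[c:-d:d],\qquad[a:-b:0].
\]
Each meet is zero, because the variable projection lies in a fixed plane that does not contain the constant vector. Join the last vertex to the first. This imposes $a^*a=b^*b=1/2$, which says exactly that the first vertex carries $L_{12}(u)$ for a unitary $u=ba^{-1}$. We replace each variable of $\mathcal P(t)$ by the mean of two such unitaries, and clear denominators.

\emph{The parameter.} By \eqref{eq:gram}, $P_5P_6P_5=\varrho^2P_5$ with $\varrho=p/(3q)$. Join vertex $5$ to $[\bv_2]$ and $[\bv_3]$, and join vertex $6$ to $[\bv_3]$. Then $P_5=[\bv_1]$ and $P_6=[a:b:0]$, where $a^*a+b^*b=1$ and $aa^*=\varrho^2$. Hence $P_6=L_{12}(z)$ with $z=ba^{-1}$ and $z^*z=\varrho^{-2}-1=t_G+36$. Replace $t$ by $z^*z-36$ and impose all equations of $\mathcal P(t)$. This completes $\Gamma$, which does not depend on $G$, $p$ or $q$.

A sequence satisfying \eqref{eq:rel} now gives a solution of $\mathcal P(t_G)$ in $\mathcal N$, so $\err(G)=0$ by Lemma~\ref{lem:system}.

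Conversely, let $\err(G)=0$ and take the contractions of Lemma~\ref{lem:system}. By the singular value decomposition, each is the mean of two unitaries. Regard these unitaries as real orthogonal $Q\times Q$ matrices. Next let $(p_5,\dots,p_8)=(q,q,q,p)$, $\mu=q+p/3$ and $w_r=\sqrt{1-p_r/\mu}$. Since $\|w\|=1$, the matrix $\mu(I_4-ww^\trans)$ is the Gram matrix of a tight frame of $\R^3$ with squared norms $p_r$. Rotate it so that its first vector is along $\bv_1$ and its second is orthogonal to $\bv_3$. The projections onto the tetrahedron and onto this frame, tensored with $I_Q$, define $P_1,\dots,P_8$. The formulas above define all other $P_r$. Every relation then holds exactly, except on the edges that impose an equation $g=0$. There $\|L_{12}(g)[\bv_2]\|\le\|g\|=o(\sqrt Q)$.
\end{proof}

\subsection{The Source}

Take one block for each vertex of $\Gamma$. The patterns are the edges of $\Gamma$, the singletons, and the sets $\Omega_1=\{1,2,3,4\}$ and $\Omega_2=\{5,6,7,8\}$. Give weight $1$ to each edge, $4R$ to each $\Omega_j$, $4R-\deg(r)$ to $\{r\}$ for $r\ne8$, and $R-\deg(8)$ to $\{8\}$. Normalize the weights to probabilities. Let $\pi=\omega_{\Omega_j}$, and let $\pi_r$ be the total probability of the singleton and the edges containing $r$. Then $\pi_8=\pi/4$, and $\pi_r=\pi$ for all other $r$.

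\emph{A lower bound.} Let $m=3$. For an admissible $A$, put $p_r=\|A_r\|^2/Q$ and $\mu_j=\sum_{r\in\Omega_j}p_r/3$. By convexity of $\varphi$,
\begin{align}
\tr\varphi(A_{\{r,s\}}^\trans A_{\{r,s\}})&\ge\tr\varphi(A_r^\trans A_r)+\tr\varphi(A_s^\trans A_s),\label{eq:ja}\\
\tr\varphi(A_r^\trans A_r)&\ge Q\varphi(p_r),\label{eq:jb}\\
\tr\varphi(A_{\Omega_j}^\trans A_{\Omega_j})=Q+\tr\varphi(A_{\Omega_j}A_{\Omega_j}^\trans)&\ge Q+3Q\varphi(\mu_j).\label{eq:jc}
\end{align}
Hence $\mseopt\ge\Lambda(\sigma^2)$, where
\[
\Lambda(\sigma^2)=\frac1{\E|S|}\ \min_{p_r\ge0,\ \sum_rp_r\le R}\Big\{\sum_r\pi_r\varphi(p_r)+\pi\sum_{j=1}^2\big[1+3\varphi(\mu_j)\big]\Big\}.
\]
The objective is strictly convex, so the minimizer is unique and continuous in $\sigma^2$. From now on $(p_r)$ denotes this minimizer. It has $\sum_rp_r=R$, and for some multiplier $\lambda$,
\begin{equation}\label{eq:kkt}
\frac{\pi_r/\pi}{(\sigma^2+p_r)^2}+\sum_{j:\,r\in\Omega_j}\frac1{(\sigma^2+\mu_j)^2}\le\lambda,
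\end{equation}
with equality when $p_r>0$. Some $p_r$ is at least $1$, so $\lambda\le10$. Thus $\sigma^2+p_r\ge1/\sqrt{40}$ for all $r$, and $p_r>1/20$ whenever $\sigma^2\le10^{-1}$. In this range \eqref{eq:kkt} is always an equality, which gives
\[
p_1=\dots=p_4,\qquad p_5=p_6=p_7=q,\qquad p_8=p,\qquad q=2p+\sigma^2 .
\]
Moreover $\lambda\le2(\sigma^2+q)^{-2}<(\sigma^2+p)^{-2}$. By \eqref{eq:kkt}, $p$ is then the smallest power, so $p\le1$. The continuous function
\[
t(\sigma^2)=9q^2/p^2-37=9(2+\sigma^2/p)^2-37
\]
is therefore negative at $10^{-3}$ and greater than $1$ at $10^{-1}$. Let $\sigma_G^2$ be the least point of $[10^{-3},10^{-1}]$ at which it equals $t_G$. Both $\sigma_G^2$ and $\Lambda(\sigma_G^2)$ are defined by semialgebraic conditions with rational coefficients. By Tarski's decision procedure, they are computable from $G$.

\emph{The case of equality.} We claim that, at $\sigma^2=\sigma_G^2$,
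\begin{equation}\label{eq:iff}
\mseopt=\Lambda(\sigma_G^2)\quad\Longleftrightarrow\quad\err(G)=0 .
\end{equation}
If $\err(G)=0$, take the projections $P_r=V_rV_r^\trans$ of Lemma~\ref{lem:staudt}, with $V_r^\trans V_r=I_Q$, and set $A_r=\sqrt{p_r}\,V_r$. Then \eqref{eq:ja}--\eqref{eq:jc} are equalities up to $o(Q)$, so $\mseopt=\Lambda(\sigma_G^2)$.

Conversely, suppose that $\mseg(A)\to\Lambda(\sigma_G^2)$ along a sequence of admissible matrices. Their block powers $\hat p_r$ tend to $p_r$, and the slack in each of \eqref{eq:ja}--\eqref{eq:jc} is $o(Q)$. In terms of the singular values $s$ of $A_r$, the slack in \eqref{eq:jb} is
\[
\sum_s\frac{\sigma^2(s^2-\hat p_r)^2}{(\sigma^2+\hat p_r)^2(\sigma^2+s^2)}\ge\frac{\min(\sigma^2,\hat p_r)}{(\sigma^2+\hat p_r)^2}\sum_s\big(s-\sqrt{\hat p_r}\big)^2 .
\]
So $\|A_r-\sqrt{p_r}\,V_r\|^2=o(Q)$, where $V_r$ is an isometric polar factor of $A_r$. Replace $A_r$ by $\sqrt{p_r}\,V_r$. The function $s\mapsto\varphi(s^2)$ is Lipschitz, and singular values are Lipschitz in the Frobenius norm, so this changes $\mseg$ by $o(1)$.

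All spectra now lie in a bounded interval, on which $\varphi(x)-c_0x^2$ is convex for some $c_0>0$. Applying the same convexity inequalities to this function shows that the slacks in \eqref{eq:ja} and \eqref{eq:jc} are at least $2c_0\|A_r^\trans A_s\|^2$ and $c_0\|A_{\Omega_j}A_{\Omega_j}^\trans-\mu_jI\|^2$. Both are $o(Q)$, so $P_r=V_rV_r^\trans$ satisfies \eqref{eq:rel}. Lemma~\ref{lem:staudt} gives $\err(G)=0$, which proves \eqref{eq:iff}.

\emph{Conclusion.} Suppose that an algorithm as in Theorem~\ref{thm:single} exists. Since $|\partial\varphi/\partial\sigma^2|\le1/(4\sigma^2)$, the function $\mseopt$ is $250$-Lipschitz on $[10^{-3},10^{-1}]$. We can therefore compute $\mseopt-\Lambda$ at $\sigma_G^2$ to any precision. By \eqref{eq:iff}, this gives a procedure that halts exactly when $\err(G)>0$. In parallel, search through the dimensions $d=1,2,\dots$ for a coloring with error less than $\gamma$; for each $d$ this is decidable. If $\err(G)=0$, only the search halts. If $\err(G)>\gamma$, only the first procedure halts. This contradicts Fact~\ref{fact}.\hfill$\square$

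\end{document}
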